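# One collective variable suffices: Existence of collective variables under a higher-order spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for umbrella sampling assume a collective variable whose fibers satisfy a log-Sobolev inequality, and their cost is exponential in its dimension. We ask which distributions have such a variable, and how large its dimension must be. For smooth dissipative potentials, we show that a variable with polynomial parameters exists exactly when the Langevin generator has polynomially many small eigenvalues, and that dimension one is then enough. The variable is a function of the state and of one independent auxiliary coordinate. All of its fibers mix in polynomial time, and its free energy reproduces every slow time scale up to a polynomial factor. The auxiliary coordinate cannot be dropped: in every dimension at least two, there are four-mode distributions for which every scalar collective variable on the original space has an exponentially large parameter. Our results concern existence, and the construction is not efficient.

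## 1 Introduction

Many problems in statistics and the physical sciences reduce to computing an average
$$\pi[g]=\int g(x)\,\pi(dx),\qquad \pi\propto e^{-V}\ \text{on }\mathbb R^D .$$
Local Markov chains do this slowly when $\pi$ is multimodal. A common remedy is to stratify along a collective variable (CV), a map $\theta$ into $\mathbb R^d$ that is meant to contain all the slow directions.

Lee, Santana-Gijzen and Weare [LSW26] recently proved non-asymptotic guarantees for one such method, the eigenvector method for umbrella sampling. Their key hypothesis is a log-Sobolev inequality (LSI) for the conditional measure on every fiber $\{\theta=z\}$. Their sample bound has the form $e^{\widetilde O(d^3)}\mathrm{poly}^d$, so it is useful for small $d$. The map $\theta$ is taken as given. This raises the question:

> *Which distributions have a collective variable with rapidly mixing fibers, and how many components does it need?*

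One might expect $d$ to grow with the number of slow processes. For a mixture of $k$ unit Gaussians in general position, the obvious CV is the projection onto the affine span of the means, which has $d=k-1$. We show that $d=1$ is enough once a single independent coordinate is adjoined to the state. The only obstruction is the number of slow modes, and it enters polynomially.

We first describe the related work.

**Collective variables and hidden barriers.** An LSI on the fibers also underlies the analysis of the adaptive biasing force method [LRS08], the two-scale criterion [Lel09], and effective dynamics [LL10]. Practitioners call its failure a hidden barrier, and a standard response is to add more collective variables [AB14].

**Sampling with advice.** Another line of work assumes that $\pi$ is a mixture of $k$ rapidly mixing measures. The generator then has at most $k$ small eigenvalues [GLR18a, KLV25]. This *higher-order spectral gap* suffices for sampling when a few samples are given as advice [KLV25]. Our results show that it describes the same distributions as the CV hypothesis, up to polynomial factors. One ingredient is the theorem of Oveis Gharan and Trevisan [OT14] that a graph with such a gap splits into expanders, which [GLR18a] applied to Langevin dynamics.

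**Existence of reaction coordinates.** The slow eigenfunctions form a CV that preserves the slow time scales, with one component for each of them [ZHS16, Bit+18]. Bittracher et al. [Bit+18] lower this dimension when the transition densities lie near a low-dimensional manifold. These results do not give an LSI on every fiber. In chemical physics, disconnectivity graphs [BK97], barrier-preserving profiles [KK06] and the spanning-tree progress index [BVC13] arrange basins along a line, and we borrow this idea. We are not aware of an earlier theorem that produces a CV with uniformly mixing fibers from spectral information.

### 1.1 Problem Statement & Assumptions

A *test function* is a bounded $C^1$ function with bounded gradient. A probability measure $\rho$ has Poincaré constant $C$ if $\operatorname{Var}_\rho f\le C\rho[|\nabla f|^2]$ for all test functions. It has LSI constant $C$ if $\operatorname{Ent}_\rho f^2\le 2C\rho[|\nabla f|^2]$. The second property implies the first.

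Let $\lambda_j(\rho)$ be the largest $\lambda$ such that every $j$-dimensional space of test functions contains some $f\ne0$ with $\rho[|\nabla f|^2]\ge\lambda\rho[f^2]$. For our targets, $0=\lambda_1(\pi)<\lambda_2(\pi)\le\cdots$ are the eigenvalues of the negative Langevin generator.

We use the standard smoothness and dissipativity conditions, as in [RRT17].

**Assumption 1.1 (Regularity of the potential).** The potential $V$ is smooth, and for some $K\ge2$ and all $x$,
$$\|\nabla^2V(x)\|\le K,\qquad x\cdot\nabla V(x)\ge |x|^2/K-K .$$

Throughout, $B$ is the closed ball about the origin of radius $R=2\sqrt{K(K+D)}$.

**Assumption 1.2 (Few slow modes).** We have $\lambda_{k+1}(\pi)\ge\alpha$ for some $k\ge1$ and $\alpha\in(0,1]$.

Nothing is assumed about $\lambda_2,\dots,\lambda_k$. They may be exponentially small, and they need not be separated from $\lambda_{k+1}$.

Next we recall what is required of a CV. Let $\Pi=e^{-W}$ be a smooth positive density on $\mathbb R^n$, and let $\theta:\mathbb R^n\to\mathbb R^d$ be smooth, with $d<n$ and Jacobian $J$. Write $\mu=\theta_\#\Pi=e^{-A}$ for the marginal and $\Sigma_z=\theta^{-1}(z)$ for the fibers. The conditional measure $\Pi_z$ has density proportional to $e^{-W}\det(JJ^{\mathsf T})^{-1/2}$ with respect to area on $\Sigma_z$. If $X_1,\dots,X_d$ are the rows of $(JJ^{\mathsf T})^{-1}J$, the *local mean force* is
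$$F_a=X_a\cdot\nabla W-\operatorname{div}X_a .$$
We write $\nabla_\Sigma$ for the gradient along the fibers.

**Definition 1.3 (Good collective variable).** Let $M\ge1$, and let $\mathcal A\subseteq\mathbb R^d$ be convex with nonempty interior. The map $\theta$ is *$M$-good on $\mathcal A$* if:

1. $|\nabla A|\le M$ and $\|\nabla^2A\|\le M$ on $\mathcal A$.
2. $JJ^{\mathsf T}\succeq M^{-1}I$ and $\|\nabla_\Sigma F\|\le M$ on $\theta^{-1}(\mathcal A)$.
3. For every $z\in\mathcal A$, the measure $\Pi_z$ has LSI constant $M$ with respect to $\nabla_\Sigma$.

It is *$M$-regular* if $\|\nabla\theta\|\le M$ and $\|\nabla^2\theta\|\le M$ everywhere.

The three conditions correspond to Assumptions 1.2–1.4 of [LSW26]. Regularity is an extra requirement. It excludes variables that hide a barrier inside an extremely thin layer, which would make the biasing forces too stiff to simulate.

We write $a\lesssim b$ if $a\le (DKk/\alpha)^C\,b$ for an absolute constant $C$.

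### 1.2 Construction

Let $\nu$ be the logistic law on $\mathbb R$, with distribution function $e^u/(1+e^u)$. We work with
$$\Pi(dx\,du)=\pi(dx)\,\nu(du).$$
The coordinate $u$ is independent of $x$, so every average $\pi[g]$ is unchanged.

**Algorithm 1 (Scalar collective variable).**

1. Split $\pi$ into rapidly mixing pieces $\phi_v\pi$, indexed by a fine grid $\Gamma$.
2. Partition $\Gamma$ into at most $k$ expanders.
3. Run a random walk inside each expander, starting from each of its interfaces, and record the occupation measure.
4. Place the expanders on a line in the order given by Prim's algorithm for the interface sizes.
5. For $z\in\mathbb R$, combine the occupation measures into weights $a_z(v)$ by (4.2), and set $\psi(x,z)=\sum_va_z(v)\phi_v(x)$.
6. Smooth $\psi$ in $z$. Let $\theta(x,\cdot)$ be the increasing map that sends $\nu$ to the law proportional to the smoothed $\psi(x,\cdot)$.

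### 1.3 Main theorem

**Theorem 1.4 (One collective variable suffices).** Let Assumptions 1.1 and 1.2 hold. There are a number $M\le(DKk/\alpha)^C$, with $C$ absolute, and a smooth map $\theta:\mathbb R^{D+1}\to\mathbb R$ such that, for $\Pi=\pi\otimes\nu$:

1. $\theta$ is $M$-regular, and it is $M$-good on all of $\mathbb R$.
2. For every $x$ and every $\delta\in(0,1)$,
$$\Pi\big(|\theta|>M+\log(1/\delta)\ \big|\ x\big)\le\delta .$$
3. For every $j\ge2$, the one-dimensional marginal $\mu$ satisfies
$$M^{-1}\le\frac{\min\{1,\lambda_j(\mu)\}}{\min\{1,\lambda_j(\pi)\}}\le M .$$

By part 2, the truncation hypothesis of [LSW26] holds on one interval for all non-negative observables $g(x)$ simultaneously.

The spectral assumption is necessary. This is the easier direction, and it combines the arguments of [Lel09] and [GLR18a, KLV25].

**Theorem 1.5 (Converse).** Let $\Pi=\pi\otimes\nu'$, where $\nu'$ is a smooth positive density on $\mathbb R^{D'}$ and $D'\ge0$. Suppose a $d$-dimensional CV is $M$-good on a bounded set $\mathcal A$, and put $L=\lceil\sqrt d\,M\operatorname{diam}\mathcal A\rceil^d$. Then the law $\pi^{\mathcal A}$ of $x$ given $\theta\in\mathcal A$ satisfies
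$$\lambda_{L+1}(\pi^{\mathcal A})\ge 1/(5M^4).$$
If also Assumption 1.1 holds and $\Pi(\theta\in\mathcal A\mid x)\ge\frac12$ for $x\in B$, then $\lambda_{L+1}(\pi)\ge1/(22M^4)$.

Thus, for fixed $d$, a polynomially good CV whose domain has polynomial diameter and covers $B$ forces polynomially many slow modes.

**Corollary 1.6.** Let Assumption 1.1 hold.

1. (Dimension reduction.) A $d$-dimensional CV satisfying all the hypotheses of Theorem 1.5 can be replaced by a scalar CV as in Theorem 1.4, with parameter $(DKML)^{O(1)}$.
2. (Mixtures.) Theorem 1.4 applies whenever $\pi$ is a mixture of $k$ measures with Poincaré constant $1/\alpha$. For $k$ unit Gaussians with means of norm at most $r$, where $r\geq2$, it gives $M=(Dkr)^{O(1)}$ for all mixture weights.

Finally, the auxiliary coordinate is necessary.

**Theorem 1.7 (Obstruction on the original space).** Fix $D\ge2$. For all small $\sigma>0$, there is a measure $\pi_\sigma$ on $\mathbb R^D$ satisfying Assumptions 1.1 and 1.2 with $K=400\sigma^{-4}$, $k=4$ and $\alpha$ depending only on $D$, for which the following holds.

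Let $\theta:\mathbb R^D\to\mathbb R^d$ be $M$-regular and $M$-good on $\mathcal A$, with $\pi_\sigma(\theta\in\mathcal A)\ge0.9$. If $d=1$, or if $\theta$ is linear and $d<D$, then $M\ge e^{c/\sigma^2}$, where $c>0$ depends only on $D$.

For the same measures, Theorem 1.4 gives $M$ polynomial in $1/\sigma$.

**Theory vs. practice.** Three points delimit these results.

1. **Existence and computation.** The grid has exponential size, and we have not optimized $C$. Given the exponential query lower bound for nearly bimodal targets [GLR18b], one should not expect to find $\theta$ efficiently from $V$ alone.
2. **Observables.** We verify the hypotheses that [LSW26] places on the distribution and the CV. Their main theorem also needs warm starts and an observable that factors through $\theta$. We do not make a prescribed observable constant on the fibers.
3. **The auxiliary coordinate.** Theorem 1.7 leaves open whether a nonlinear CV of some fixed dimension $d\ge2$ always exists on the original space.

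## 2 Proof overview

**Reduction to a graph.** In Section 3 we write $\pi=\sum_vm_v\pi_v$, where each $\pi_v$ mixes rapidly and neighboring pieces have comparable densities. The grid inherits the higher-order gap, so it splits into at most $k$ expanders.

**Weights on the graph.** It is not enough to visit the expanders one after another. If two of them touch, a Lipschitz CV must take every intermediate value near their interface. All intermediate fibers then carry mass on that interface, which may have exponentially many separate components. Each component is a possible trap.

In Section 4 we attach each interface to its expander by an occupation measure, whose mass is within a polynomial factor of that of the interface. Prim's ordering then guarantees a sufficiently wide route from that expander to the bulk of the fiber.

**From weights to fibers.** In Section 5 we turn the weights into a map $\theta$ by a conditional quantile transform. Its fibers are graphs over $\mathbb R^D$. Because intermediate fibers contain the interfaces, the law of $\theta$ given $x$ has no deep valley. This bounds $\nabla\theta$.

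**Necessity.** Section 6 proves Theorems 1.5 and 1.7. Section 7 completes the proof of Theorem 1.4. Standard tools are stated in the Appendix.

## 3 Reduction to a Gaussian Net

### 3.1 Main Result

For a function $g$ on a graph with vertex masses $m_v$, and for weights $a\ge0$, write
$$|\nabla g|^2(v)=\sum_{w\sim v}(g_v-g_w)^2,\qquad \mathcal E_a(g)=\sum_vm_v\,a(v)\,|\nabla g|^2(v).$$

**Proposition 3.1.** There are a finite connected graph $\Gamma$, with degrees at most $2D$, and smooth functions $\phi_v>0$ with $\sum_{v\in\Gamma}\phi_v=1$, such that the following hold with $m_v=\pi[\phi_v]$ and $\pi_v=\phi_v\pi/m_v$.

1. The partial derivatives of $\phi_v$ of order at most three are $\lesssim\phi_v$ in absolute value. Outside $B$, we have $x\cdot\nabla\phi_v=0$.
2. $\phi_v\le2\phi_w$ whenever $v\sim w$, and $\log(1/m_v)\lesssim1$.
3. Each $\pi_v$ has Poincaré constant $\lesssim1$.
4. For every $x$, the probability vector $\phi(x)$ satisfies
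$$\operatorname{Var}_{\phi(x)}g\lesssim\sum_v\phi_v(x)|\nabla g|^2(v).$$
5. For some $\alpha'\gtrsim1$, every $(k+1)$-dimensional space of functions on $\Gamma$ contains $g\neq0$ with $\mathcal E_1(g)\ge\alpha'\sum_vm_vg_v^2$.

### 3.2 Tail Bounds

The next lemma is a version of the Lyapunov method of [BBCG08, CGW10].

**Lemma 3.2.** Let $\chi>0$ be smooth, with $|\nabla\log\chi|\lesssim1$ everywhere and $x\cdot\nabla\chi=0$ outside $B$. Let $\rho\propto\chi\pi$. Then
$$\rho[(1+|x|^2)f^2]\lesssim\rho[f^2\mathbf 1_B]+\rho[|\nabla f|^2].\tag{3.1}$$
If $\rho$ has Poincaré constant $\lesssim1$, then it has LSI constant $\lesssim1$. Moreover,
$$\pi[f^2]\le2\pi[f^2\mathbf 1_B]+2\pi[|\nabla f|^2].\tag{3.2}$$

*Proof.* Write the normalized density as $\rho=e^{-W}$. It has Gaussian tails, so integration by parts gives
$$\rho[f^2(x\cdot\nabla W-D)]=2\rho[f\,x\cdot\nabla f]\le\frac{\rho[|x|^2f^2]}{2K}+2K\rho[|\nabla f|^2].$$
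By Assumption 1.1,
$$\rho\Big[f^2\Big(\frac{|x|^2}{2K}-K-D-x\cdot\nabla\log\chi\Big)\Big]\le2K\rho[|\nabla f|^2].$$
Outside $B$, the factor in parentheses is at least $|x|^2/(4K)\ge K+D$. On $B$, it is at least $-K-D-R\sup|\nabla\log\chi|$. This proves (3.1), and taking $\chi=1$ proves (3.2).

Assumption 1.1, applied at the unit vector opposite to $\nabla V(0)$, gives $|\nabla V(0)|\le2K$. Hence $|\nabla W|\lesssim1+|x|$. Taking $f=1$ in (3.1) gives $\rho(B)\gtrsim1$, so $\min_BW\le\log\big((2R)^D/\rho(B)\big)\lesssim1$. Therefore $W+|\nabla W|^2\lesssim1+|x|^2$.

Normalize $\rho[f^2]=1$ and apply the Euclidean LSI (Lemma A.2(3)) to $fe^{-W/2}$. Together with (3.1), it gives
$$\operatorname{Ent}_\rho f^2\le2\rho[|\nabla f|^2]+\rho\big[f^2(W+\tfrac12|\nabla W|^2)\big]\lesssim\rho[|\nabla f|^2]+\rho[f^2].$$
A Poincaré inequality removes the last term, by Lemma A.2(4). ∎

### 3.3 Proof of Section Main Result

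Set $\beta=100K$, $H=4\beta R\sqrt D$ and $\Delta=1/(2H)$. Let $\Gamma=(\Delta\mathbb Z\cap[-2R,2R])^D$, with nearest-neighbor edges. It has $n\lesssim1$ points per side. Define
$$\varphi_v(y)=\frac{e^{-\beta|y-v|^2/2}}{\sum_{w\in\Gamma}e^{-\beta|y-w|^2/2}} .$$
For fixed $y$, this law on $\Gamma$ is a product of unimodal laws. In terms of its mean and covariance,
$$\nabla\log\varphi_v=\beta(v-\mathbb E_yw),\qquad\nabla^2\log\varphi_v=-\beta^2\operatorname{Cov}_y(w).$$
The third derivatives are $-\beta^3$ times third central moments. So $|\nabla\log\varphi_v|\le H$, and the second and third derivatives are $\lesssim1$.

Choose a smooth function $t$ with $t(s)=s$ for $s\le R-\Delta$, with $t$ constant for $s\ge R$, and with $0\le t'\le1$ and $|t''|,|t'''|\lesssim1$. Put
$$\tau(x)=t(|x|)\,x/|x|,\qquad\phi_v=\varphi_v\circ\tau .$$
Then $|\tau|\le R$ everywhere, and $|\tau(x)-x|\le\Delta$ on $B$. Part 1 follows from the chain rule.

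*Part 2.* If $v\sim w$, then $|\log(\phi_v/\phi_w)|\le3\beta R\Delta<\log2$. Some vertex has mass at least $n^{-D}$, and the graph has diameter at most $nD$. Hence $m_v\ge n^{-D}2^{-nD}$ for all $v$.

*Part 3.* Fix $y\in B$ and consider one coordinate of the law $\varphi(y)$. Since $\Delta\sqrt\beta\le1/10$, its normalizing sum is at least
$$e^{-1/2}\Big(\frac2{\Delta\sqrt\beta}-1\Big)\ge\frac1{\Delta\sqrt\beta}.$$
Each grid point therefore has probability at most $\Delta\sqrt\beta$. An interval of length $0.4\beta^{-1/2}$ has probability at most $1/2$, so the variance is at least $1/(50\beta)$.

It follows that $\nabla^2(V-\log\varphi_v)\succeq(\beta/50-K)I\succeq I$ on $B$. Also $|\log(\phi_v/\varphi_v)|\le H\Delta=1/2$ there. By Lemma A.2(1) and (2), the measure $\pi_v(\cdot\mid B)$ has Poincaré constant $e$. Now apply (3.1) with $\chi=\phi_v$ to the function $f-\pi_v[f\mid B]$.

*Part 4.* Let $p$ be a unimodal law on a path of $n$ points, with mode $i_*$. We have $p_i\le p_j$ whenever $j$ lies between $i$ and $i_*$. Cauchy–Schwarz along the path gives
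$$\operatorname{Var}_pg\le\sum_ip_i(g_i-g_{i_*})^2\le n^2\sum_jp_j|\nabla g|^2(j).$$
Tensorization of variance extends this to $\phi(x)$.

*Part 5.* Given $g$, let $f=\sum_vg_v\phi_v$. Then
$$\sum_vm_vg_v^2=\pi[f^2]+\pi[\operatorname{Var}_{\phi}g],\qquad\nabla f=\sum_v(g_v-f)\,\phi_v\nabla\log\phi_v .$$
Thus $|\nabla f|^2\lesssim\operatorname{Var}_\phi g$, while $\pi[\operatorname{Var}_\phi g]\lesssim\mathcal E_1(g)$ by part 4. Lemma A.1, applied to the map $g\mapsto f$, transfers Assumption 1.2 to $\Gamma$. ∎

## 4 A Path of Rapidly Mixing Weights

### 4.1 Main Result

In this section, $[s,t]$ denotes the closed interval between $s$ and $t$, in either order.

**Proposition 4.1.** There are a number $Z\lesssim1$, points $z(v)\in[-Z,Z]$, and weights $0<a_z(v)\lesssim1$ for $z\in\mathbb R$ and $v\in\Gamma$, with the following properties.

1. The function $z\mapsto\log a_z(v)$ is $1$-Lipschitz. It is non-decreasing up to $z(v)$ and non-increasing afterwards. For $s\ge0$, we have $a_{\pm(Z+s)}=e^{-s}a_{\pm Z}$.
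2. If $w=v$ or $w\sim v$, then $a_z(v)\ge1$ for all $z\in[z(v),z(w)]$.
3. For every $z$ and $g$,
$$\min_{\gamma\in\mathbb R}\sum_vm_va_z(v)(g_v-\gamma)^2\lesssim\mathcal E_{a_z}(g).$$

### 4.2 Partition into Expanders

Give each edge the conductance $c(v,w)=\min\{m_v,m_w\}/(4D)$. Then
$$\sum_wc(v,w)\le m_v/2,\qquad c(v,w)\ge m_v/(8D)\quad\text{for }w\sim v.\tag{4.1}$$
We extend $m$ and $c$ to sets by summation. The next lemma is the inner-conductance bound of [OT14, Theorem 1.5]. We include a short proof for our weights.

**Lemma 4.2.** Let $\eta=\alpha'/(64Dk^2)$. There is a partition of $\Gamma$ into nonempty sets $S_1,\dots,S_r$, with $r\le k$, such that for all $E\subseteq S_i$,
$$c(E,S_i\setminus E)\ge\eta\min\{m(E),m(S_i\setminus E)\}.$$

*Proof.* Among partitions into $k+1$ possibly empty sets, choose one that minimizes
$$\sum_{i<j}c(S_i,S_j)-\eta\sum_{i<j}\min\{m(S_i),m(S_j)\}.$$
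For $a,b,t\ge0$,
$$0\le\min\{a,t\}+\min\{b,t\}-\min\{a+b,t\}\le\min\{a,b\}.$$
So merging two parts of masses $a$ and $b$ lowers the second sum by an amount between $\min\{a,b\}$ and $k\min\{a,b\}$. By minimality, $c(S_i,S_j)\le\eta k\,m(S_i)$ for $i\ne j$.

Suppose all $k+1$ parts are nonempty. By (4.1), a function equal to a constant $g_i$ on each $S_i$ satisfies
$$\mathcal E_1(g)\le32D\sum_ig_i^2\sum_{j\ne i}c(S_i,S_j)\le\frac{\alpha'}2\sum_vm_vg_v^2 .$$
This contradicts Proposition 3.1(5), so some part is empty. We may therefore move $E$ into the empty part, and minimality gives the claim. ∎

### 4.3 Connecting the Interfaces

For $i\ne j$, let $\kappa_{ij}=c(S_i,S_j)$, and let $\partial_{ij}$ be the set of vertices of $S_i$ with a neighbor in $S_j$. Put $\kappa_{ii}=m(S_i)$ and $\partial_{ii}=S_i$. Sums over $j$ below include only those with $\kappa_{ij}>0$. By (4.1), $m(\partial_{ij})\le8D\kappa_{ij}$.

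Let $Q_i$ be the chain on $S_i$ that moves from $v$ to a neighbor $w\in S_i$ with probability $c(v,w)/m_v$, and otherwise stays. It is lazy and reversible for $m|_{S_i}$. By Lemmas 4.2 and A.2(5), its spectral gap is at least $\eta^2/2$. Since $\log(1/m_v)\lesssim1$, there is an integer $T\lesssim1$ such that
$$\frac12\le\frac{Q_i^T(v,w)}{m_w/m(S_i)}\le\frac32\qquad\text{for all }i\text{ and all }v,w\in S_i .$$
Define the *connectors*
$$h_{ij}=\sum_{t=0}^TQ_i^t\mathbf 1_{\partial_{ij}}\quad\text{on }S_i,\qquad h_{ij}=0\quad\text{elsewhere}.$$
Let $\bar g_i$ be the $m$-average of $g$ over $S_i$.

**Lemma 4.3.** The connectors satisfy:

1. $\mathbf 1_{\partial_{ij}}\le h_{ij}\le T+1$, and $\sum_vm_vh_{ij}(v)\lesssim\kappa_{ij}$.
2. $\sum_vm_vh_{ij}(v)(g_v-\bar g_i)^2\lesssim\mathcal E_{h_{ij}}(g)$.
3. $\kappa_{ij}(\bar g_i-\bar g_j)^2\lesssim\mathcal E_{h_{ij}+h_{ji}}(g)$.

*Proof.* The pointwise bounds are immediate. By stationarity, $\sum_vm_vh_{ij}(v)=(T+1)m(\partial_{ij})$. This proves part 1.

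For part 2, run a chain $\xi_t$ with kernel $Q_i$ from the unnormalized measure $m\mathbf 1_{\partial_{ij}}$, and write $\mathbb E$ for the corresponding integral. By reversibility, $\xi_t$ has distribution $m\cdot Q_i^t\mathbf 1_{\partial_{ij}}$. For $t\le T$, Cauchy–Schwarz along the trajectory gives
$$(g(\xi_t)-\bar g_i)^2\le2T\sum_{s<T}|\nabla g|^2(\xi_s)+2(g(\xi_T)-\bar g_i)^2 .$$
The distribution of $\xi_T$ lies between $1/2$ and $3/2$ times a fixed multiple of $m|_{S_i}$. The spectral gap of $Q_i$ therefore gives
$$\mathbb E(g(\xi_T)-\bar g_i)^2\lesssim\mathbb E|\nabla g|^2(\xi_T).$$
Integrating the trajectory bound and summing over $t\le T$ proves part 2.

For part 3, with $i\ne j$,
$$\kappa_{ij}(\bar g_i-\bar g_j)^2\le3\sum_{v\in S_i,\,w\in S_j}c(v,w)\big[(g_v-\bar g_i)^2+(g_v-g_w)^2+(g_w-\bar g_j)^2\big].$$
We have $\sum_{w\in S_j}c(v,w)\le m_vh_{ij}(v)$ for $v\in S_i$, and likewise with $i$ and $j$ exchanged. This bounds the middle term directly, and the other two by part 2. ∎

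### 4.4 Ordering the Expanders

Regard $\{1,\dots,r\}$ as a connected graph with edge weights $\kappa_{ij}$. For $i\ne j$, let $\kappa^*_{ij}$ be the maximum, over paths from $i$ to $j$, of the smallest edge weight on the path.

Relabel the parts by Prim's rule: start anywhere, and repeatedly add the part joined to the chosen ones by the heaviest edge. The edge that adds part $l+1$ then has weight
$$t_l=\max_{i\le l<j}\kappa_{ij}>0 .$$
The following is a form of the classical relation between spanning trees and single-linkage clustering [GR69].

**Lemma 4.4.** For $i<j$, we have $\kappa^*_{ij}=\min_{i\le l<j}t_l$.

*Proof.* A path from $i$ to $j$ must leave $\{1,\dots,l\}$ for each $i\le l<j$. This gives the upper bound.

For the lower bound, use induction on $j$. Choose $p<j$ with $\kappa_{pj}=t_{j-1}$. This edge shows that $t_l\ge t_{j-1}$ for $p\le l<j$. By induction, $j-1$ is joined to $p$ by a path, possibly empty, with all weights at least $t_{j-1}$. Hence $\kappa^*_{j-1,j}\ge t_{j-1}$. Now prepend the path from $i$ to $j-1$ given by induction. ∎

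### 4.5 Proof of Section Main Result

By Lemma 4.4 and (4.1), $t_l\le\frac12\min\{\kappa_{ll},\kappa_{l+1,l+1}\}$. We can therefore choose points $0=z_1<\dots<z_r$ and a continuous function $b:\mathbb R\to(0,1]$ such that:

- $\log b$ is piecewise linear, with slopes $\pm1$;
- $b(z_i)=\kappa_{ii}$;
- between $z_l$ and $z_{l+1}$, the function $b$ falls to $t_l$ and then rises;
- outside $[z_1,z_r]$, it decreases with the distance from that interval.

Lemma 4.4 now reads $\min_{[z_i,z_j]}b=\kappa^*_{ij}$ for $i\ne j$. For $v\in S_i$, set $z(v)=z_i$ and
$$b_i(z)=\min_{[z_i,z]}b,\qquad a_z(v)=\sum_j\min\Big\{1,\frac{b_i(z)}{\kappa_{ij}}\Big\}h_{ij}(v).\tag{4.2}$$
The sum includes $j=i$, so $0<a_z(v)\le k(T+1)$.

*Part 1.* The Lipschitz and monotonicity properties hold for $\log b_i$, and they pass to $\log a_z(v)$.

Let $\kappa_{\min}$ be the smallest positive $\kappa_{ij}$, and put $Z=z_r+\log(1/\kappa_{\min})$. Each gap $z_{l+1}-z_l$ is at most $2\log(1/\kappa_{\min})\lesssim1$, so $Z\lesssim1$. For $|z|\ge Z$, we have $b_i(z)=b(z)\le\kappa_{\min}$ for every $i$. This gives the exponential tails.

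*Part 2.* If $v,w\in S_i$, then $a_{z_i}(v)\ge h_{ii}(v)\ge1$. Otherwise $v\in\partial_{ij}$ and $w\in S_j$ for some $j\ne i$. For $z\in[z_i,z_j]$, we have $b_i(z)\ge\kappa^*_{ij}\ge\kappa_{ij}$. Hence $a_z(v)\ge h_{ij}(v)\ge1$.

*Part 3.* Fix $z$. The first two parts of Lemma 4.3 give
$$\sum_{v\in S_i}m_va_z(v)\lesssim b_i(z),\qquad\sum_{v\in S_i}m_va_z(v)(g_v-\bar g_i)^2\lesssim\mathcal E_{a_z}(g).\tag{4.3}$$
It remains to compare the averages $\bar g_i$.

Choose an index $o$ that maximizes $b_o(z)$, and let $i\ne o$. Since $[z_i,z_o]\subseteq[z_i,z]\cup[z,z_o]$, we have $\kappa^*_{io}\ge b_i(z)$. Take a simple path from $i$ to $o$ whose edge weights are all at least $b_i(z)$.

Every vertex $p\ne i$ on this path has $\kappa^*_{ip}\ge b_i(z)$. Since $[z_p,z]\subseteq[z_p,z_i]\cup[z_i,z]$, it also has $b_p(z)\ge b_i(z)$. So for each edge $pq$ of the path, (4.2) gives
$$a_z\ge\frac{b_i(z)}{\kappa_{pq}}(h_{pq}+h_{qp}).$$
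By Lemma 4.3(3), $b_i(z)(\bar g_p-\bar g_q)^2\lesssim\mathcal E_{a_z}(g)$. The path has fewer than $k$ edges, so Cauchy–Schwarz yields
$$b_i(z)(\bar g_i-\bar g_o)^2\lesssim\mathcal E_{a_z}(g).$$
Combining this with (4.3) and summing over $i$ proves the claim with $\gamma=\bar g_o$. ∎

## 5 The Collective Variable Mapping

### 5.1 Main Result

Fix a smooth probability density $\omega$ supported in $[-1,1]$, and define
$$\psi(x,z)=\sum_va_z(v)\phi_v(x),\qquad\tilde\psi(x,z)=\int\psi(x,z-s)\,\omega(s)\,ds .$$
Both functions have logarithms that are $1$-Lipschitz in $z$, and $e^{-1}\le\tilde\psi/\psi\le e$. Put
$$I_-(x,z)=\int_{-\infty}^z\tilde\psi(x,s)\,ds,\qquad I_+(x,z)=\int_z^\infty\tilde\psi(x,s)\,ds,$$
$$N(x)=I_-+I_+,\qquad q=\tilde\psi/N,\qquad U=\log(I_-/I_+).$$
Proposition 4.1 gives $a_z(v)\ge e^{-|z-z(v)|}$, together with upper and tail bounds. Hence $2\le N\lesssim1$.

For each $x$, the map $U(x,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. We define the smooth function $\theta$ by
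$$U\big(x,\theta(x,u)\big)=u .$$
This is a conditional quantile transform, as in [Ros52]. Indeed,
$$\Pi(\theta\le z\mid x)=\frac{e^{U}}{1+e^{U}}=\frac{I_-}{N},$$
so the pair $(x,\theta)$ has density $p(x,z)=\pi(x)q(x,z)$.

**Proposition 5.1.** For some $M\lesssim1$, the map $\theta$ is $M$-regular and $M$-good on $\mathbb R$.

### 5.2 Log-Sobolev and Derivative Bounds

**Lemma 5.2.** The partial derivatives of $U$ and $\log q$ of orders one to three are $\lesssim1$ in absolute value. Those that involve $x$ are $\lesssim(1+|x|)^{-1}$. Moreover,
$$1\lesssim\partial_zU\le2 .$$

*Proof.* Let $x$-derivatives fall on $\phi_v$ and $z$-derivatives fall on $\omega$. By Proposition 3.1(1), all derivatives of $\tilde\psi$ of order at most three are $\lesssim\tilde\psi$. The Lipschitz bound in $z$ gives $I_\pm\ge\tilde\psi$. So the derivatives of $I_\pm$ are $\lesssim I_\pm$, and those of $N$ are $\lesssim N$. This proves the first claim. The second follows because these functions are homogeneous of degree zero in $x$ outside $B$.

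We have $\partial_zU=\tilde\psi/I_-+\tilde\psi/I_+\le2$. For the lower bound, it suffices to show that
$$\min\Big\{\int_{-\infty}^z\psi(x,s)\,ds,\ \int_z^\infty\psi(x,s)\,ds\Big\}\lesssim\psi(x,z).\tag{5.1}$$
If $|z|\ge Z$, one of the integrals equals $\psi(x,z)$.

Suppose $|z|<Z$. Let $S=\{v:z(v)\le z\}$ and $\zeta=\sum_{v\in S}\phi_v(x)$. By Proposition 4.1(2), both ends of every edge leaving $S$ have $a_z\ge1$. Applying Proposition 3.1(4) to $\mathbf 1_S$ therefore gives
$$\zeta(1-\zeta)\lesssim\psi(x,z).$$
Assume $\zeta\ge1/2$. For $s\ge z$, we have $a_s(v)\le a_z(v)$ on $S$ and $a_s(v)\lesssim1$ elsewhere. Thus
$$\psi(x,s)\lesssim\psi(x,z)+(1-\zeta)\lesssim\psi(x,z).$$
The second integral in (5.1) is at most $(2Z+1)\sup_{s\ge z}\psi(x,s)$, so (5.1) holds. If $\zeta<1/2$, the same argument with the complement of $S$ bounds the first integral. ∎

**Lemma 5.3.** For every $z$, the measure proportional to $q(\cdot,z)\pi$ has LSI constant $\lesssim1$.

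*Proof.* Given $f$, let $g_v=\pi_v[f]$. If $w\sim v$, then $\pi_w\le4\pi_v$ by Proposition 3.1(2). Hence
$$(g_w-g_v)^2\le\pi_w[(f-g_v)^2]\le4\operatorname{Var}_{\pi_v}f .$$
Choose $\gamma$ by Proposition 4.1(3). Using Proposition 3.1(3) in the last step,
$$\begin{aligned}\pi[(f-\gamma)^2\psi(\cdot,z)]&=\sum_vm_va_z(v)\big[\operatorname{Var}_{\pi_v}f+(g_v-\gamma)^2\big]\\&\lesssim\sum_vm_va_z(v)\operatorname{Var}_{\pi_v}f\ \lesssim\ \pi[|\nabla f|^2\psi(\cdot,z)].\end{aligned}$$
Since $\psi\lesssim q\lesssim\psi$, the same Poincaré inequality holds with $q$ in place of $\psi$. Lemma 3.2, with $\chi=q(\cdot,z)$, upgrades it to an LSI. ∎

### 5.3 Proof of Section Main Result

*The map.* Implicit differentiation gives
$$\nabla\theta=\frac{(-\nabla_xU,\,1)}{\partial_zU}.$$
By Lemma 5.2, $\frac12\le|\nabla\theta|\lesssim1$. Differentiating again gives $\|\nabla^2\theta\|\lesssim1$.

*The marginal.* We have $\mu(z)=\pi[q(\cdot,z)]$. Also $|\partial_zq|\le q$ and $|\partial_z^2q|\le Cq$, where $C$ depends only on $\omega$. Thus $|A'|\le1$ and $|A''|\le C+1$.

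*The fibers.* The fiber $\Sigma_z$ is the graph of $U(\cdot,z)$, and $\Pi_z$ is the lift to this graph of the measure in Lemma 5.3. For a function $f$ on $\Sigma_z$, put $\hat f(x)=f(x,U(x,z))$. Then
$$|\nabla_\Sigma f|^2\le|\nabla\hat f|^2\le(1+|\nabla_xU|^2)\,|\nabla_\Sigma f|^2.\tag{5.2}$$
So $\Pi_z$ has LSI constant $\lesssim1$.

*The local mean force.* With $X=\nabla\theta/|\nabla\theta|^2$, we have $F=-\operatorname{div}(\Pi X)/\Pi$. This is a divergence with respect to a measure, so it can be computed in any coordinates. In the coordinates $(x,z)$, the measure has density $p=\pi q$, and $X$ becomes $(Y,1)$ with
$$Y=-\frac{\partial_zU\,\nabla_xU}{1+|\nabla_xU|^2}.$$
Therefore
$$F=-\partial_z\log q-Y\cdot\nabla_x\log q-\operatorname{div}_xY+Y\cdot\nabla V .$$
By Lemma 5.2, the first three terms have $x$-gradient $\lesssim1$. The same holds for the last term, because
$$|Y|\lesssim1,\qquad\|\nabla^2V\|\le K,\qquad\|\nabla_xY\|\lesssim(1+|x|)^{-1},\qquad|\nabla V|\lesssim1+|x|.$$
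By (5.2), $|\nabla_\Sigma F|\lesssim1$. ∎

## 6 Necessity of the Hypotheses

### 6.1 Few Slow Modes

The following estimate is the Poincaré form of the two-scale argument in [Lel09].

**Lemma 6.1.** Let $\theta$ be $M$-good on $\mathcal A$. For a test function $f$, set $\bar f(z)=\Pi_z[f]$. Then, on the interior of $\mathcal A$,
$$\operatorname{Var}_{\Pi_z}f\le M\,\Pi_z[|\nabla f|^2],\qquad|\nabla\bar f|^2\le4M^4\,\Pi_z[|\nabla f|^2].$$

*Proof.* The first bound follows from the LSI. For a unit vector $e$, Definition 1.3 gives $|\sum_ae_aX_a|^2\le M$ and $\operatorname{Var}_{\Pi_z}(e\cdot F)\le M^3$. The second bound then follows by Cauchy–Schwarz from the coarea identity [Lel09]
$$\partial_a\bar f=\Pi_z[X_a\cdot\nabla f]-\operatorname{Cov}_{\Pi_z}(f,F_a).$$
For non-compact fibers, this identity is obtained by differentiating $\Pi_z[\chi f]/\Pi_z[\chi]$ for compactly supported cutoffs $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. The bounds on $X$ and on the variance of $F$ justify the limit. ∎

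*Proof of Theorem 1.5.* Cut $\mathcal A$ along a cubic grid of side $1/(M\sqrt d)$. This gives at most $L$ convex cells of positive volume, each of diameter at most $1/M$. On each cell, $A$ varies by at most $1$. By Lemma A.2(1) and (2), the conditional law of $\mu$ on each cell has Poincaré constant $1$.

Any $(L+1)$-dimensional space of test functions of $x$ contains $f\ne0$ such that $\bar f$ has $\mu$-mean zero on every cell. For this $f$, Lemma 6.1 gives
$$\Pi[f^2\mathbf 1_{\theta\in\mathcal A}]=\int_{\mathcal A}\big(\operatorname{Var}_{\Pi_z}f+\bar f^2\big)\,d\mu\le5M^4\,\Pi[|\nabla f|^2\mathbf 1_{\theta\in\mathcal A}].$$
This proves the first claim. Under the additional hypotheses, the left side is at least $\frac12\pi[f^2\mathbf 1_B]$. By (3.2), $\pi[f^2]\le(20M^4+2)\,\pi[|\nabla f|^2]$. ∎

### 6.2 The Auxiliary Coordinate

The example has one well with three cavities, and a further well inside each cavity.

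*Proof of Theorem 1.7.* Here $c$ and $C$ denote positive constants depending only on $D$. Let $y_1=-10e_1$, $y_2=0$ and $y_3=10e_1$. Using open balls, put
$$E_i=B(y_i,1)\quad(i=1,2,3),\qquad E_0=B(0,20)\setminus\bigcup_{i=1}^3\overline{B(y_i,4)} .$$
Let $\xi$ have law $\frac14\sum_{i=0}^3\operatorname{Unif}(E_i)$. Let $\pi_\sigma$ be the law of $\xi$ plus independent $N(0,\sigma^2I)$ noise.

*The assumptions.* We have
$$\nabla V=\sigma^{-2}\big(x-\mathbb E[\xi\mid x]\big),\qquad\nabla^2V=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(\xi\mid x).\tag{6.1}$$
Since $|\xi|\le20$, Assumption 1.1 holds with $K=400\sigma^{-4}$ for $\sigma\le1$.

Each $E_i$ is a bounded connected smooth domain, so its uniform law has Poincaré constant $C$. Poincaré constants add under convolution. Lemma A.3 then gives $\lambda_5(\pi_\sigma)\ge c$.

For small $\sigma$, the density satisfies $\pi_\sigma\ge c$ within distance $\sigma$ of $\bigcup_iE_i$. On each shell $2\le|x-y_i|\le3$, it satisfies $\pi_\sigma\le e^{-1/(3\sigma^2)}$.

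*Some fiber crosses a shell.* As $\sigma\to0$, we have $\pi_\sigma(E_i)\to1/4$. So there are points $x_i\in E_i$ with $\theta(x_i)\in\mathcal A$, for $i=1,2,3$. We claim that for some $i$, the fiber $\Sigma$ through $x_i$ leaves $B(y_i,5)$.

If $\theta$ is linear, the fibers are affine spaces of positive dimension, and the claim is clear. If $d=1$, choose $i$ so that $\theta(x_i)$ is the median of the three values. Since $D\ge2$, the other two points can be joined by a path that avoids $B(y_i,5)$. By the intermediate value theorem, this path meets $\Sigma$.

The Poincaré inequality forces $\Sigma$ to be connected. Hence $\Sigma$ contains a point $x'$ with $|x'-y_i|=5$, and this point lies in $E_0$.

*This fiber has a bottleneck.* Let $s_0=1/(100M^2)$. For every $y\in\Sigma$ and $s\le s_0$,
$$c\,s^{D-d}\le\operatorname{area}\big(\Sigma\cap B(y,s)\big)\le C\,s^{D-d}.$$
This is immediate for linear $\theta$. For $d=1$, we have $|\nabla\theta-\nabla\theta(y)|\le|\nabla\theta(y)|/50$ on $B(y,2s)$. So $\Sigma\cap B(y,s)$ is a $1$-Lipschitz graph over a subset of the tangent plane that contains the disc of radius $s/2$, which gives the bounds. Covering by balls of radius $s_0$ also gives $\operatorname{area}(\Sigma\cap B(y_i,3))\le CM^{2D}$.

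Up to normalization, the conditional density on $\Sigma$ lies between $\pi_\sigma/M$ and $M\pi_\sigma$. Take $f=1$ on $B(y_i,2)$ and $f=0$ outside $B(y_i,3)$, with $|\nabla f|\le2$. Put $s=\sigma s_0$. On one of the balls $B(x_i,s)$ and $B(x',s)$, the function $f$ differs from its conditional mean by at least $1/2$. The Poincaré inequality on $\Sigma$ therefore gives
$$c\,M^{-1}(\sigma M^{-2})^D\le C\,M^{2D+2}e^{-1/(3\sigma^2)} .$$
Thus $M^{4D+3}\ge c\,\sigma^De^{1/(3\sigma^2)}$, which proves the theorem for small $\sigma$. ∎

## 7 Proof of Main Theorem

*Proof of Theorem 1.4.* Take the map $\theta$ of Section 5. Part 1 is Proposition 5.1.

For part 2, Proposition 4.1(1) and $N\ge2$ give $\Pi(|\theta|>Z+s\mid x)\lesssim e^{-s}$ for $s\ge0$. The claim follows after enlarging $M$.

For part 3, we apply Lemma A.1 twice. First, send a test function $f(x)$ to $\bar f(z)=\Pi_z[f]$. By Lemma 6.1,
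$$\mu[|\bar f'|^2]\lesssim\pi[|\nabla f|^2],\qquad\pi[f^2]-\mu[\bar f^2]\lesssim\pi[|\nabla f|^2].$$
Hence $1/\lambda_j(\pi)\lesssim1+1/\lambda_j(\mu)$.

Second, send a test function $g(z)$ to $f(x)=\int g(\theta(x,u))\,\nu(du)$. The logistic law has an absolute Poincaré constant, and $|\nabla\theta|\lesssim1$. Therefore
$$\pi[|\nabla f|^2]\lesssim\mu[|g'|^2],\qquad\mu[g^2]-\pi[f^2]\lesssim\mu[|g'|^2].$$
Hence $1/\lambda_j(\mu)\lesssim1+1/\lambda_j(\pi)$. Neither constant depends on $j$, so a final enlargement of $M$ proves part 3. ∎

*Proof of Corollary 1.6.* For part 1, Theorem 1.5 gives Assumption 1.2 with $k=L$ and $\alpha=1/(22M^4)$. For part 2, Lemma A.3 gives Assumption 1.2. In the Gaussian case we may take $\alpha=1$, and (6.1) with $\sigma=1$ gives $K=r^2$. ∎

## References

[AB14] C. Abrams and G. Bussi. Enhanced sampling in molecular dynamics using metadynamics, replica-exchange, and temperature-acceleration. *Entropy* 16, 2014.

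[BBCG08] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13, 2008.

[BGL14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[Bit+18] A. Bittracher, P. Koltai, S. Klus, R. Banisch, M. Dellnitz and C. Schütte. Transition manifolds of complex metastable systems. *J. Nonlinear Sci.* 28, 2018.

[BK97] O. Becker and M. Karplus. The topology of multidimensional potential energy surfaces. *J. Chem. Phys.* 106, 1997.

[BVC13] N. Blöchliger, A. Vitalis and A. Caflisch. A scalable algorithm to order and annotate continuous observations reveals the metastable states visited by dynamical systems. *Comput. Phys. Commun.* 184, 2013.

[CGW10] P. Cattiaux, A. Guillin and L. Wu. A note on Talagrand's transportation inequality and logarithmic Sobolev inequality. *Probab. Theory Related Fields* 148, 2010.

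[GLR18a] R. Ge, H. Lee and A. Risteski. Beyond log-concavity: Provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. arXiv:1710.02736.

[GLR18b] R. Ge, H. Lee and A. Risteski. Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793.

[GR69] J. Gower and G. Ross. Minimum spanning trees and single linkage cluster analysis. *Applied Statistics* 18, 1969.

[KK06] S. Krivov and M. Karplus. One-dimensional free-energy profiles of complex systems: Progress variables that preserve the barriers. *J. Phys. Chem. B* 110, 2006.

[KLV25] F. Koehler, H. Lee and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. COLT, 2025. arXiv:2411.09117.

[Lel09] T. Lelièvre. A general two-scale criteria for logarithmic Sobolev inequalities. *J. Funct. Anal.* 256, 2009.

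[LL10] F. Legoll and T. Lelièvre. Effective dynamics using conditional expectations. *Nonlinearity* 23, 2010.

[LP17] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[LRS08] T. Lelièvre, M. Rousset and G. Stoltz. Long-time convergence of an adaptive biasing force method. *Nonlinearity* 21, 2008.

[LSW26] H. Lee, M. Santana-Gijzen and J. Weare. Sampling with collective variables: Relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717.

[OT14] S. Oveis Gharan and L. Trevisan. Partitioning into expanders. SODA, 2014. arXiv:1309.3223.

[PW60] L. Payne and H. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.* 5, 1960.

[Ros52] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.* 23, 1952.

[RRT17] M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. COLT, 2017.

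[ZHS16] W. Zhang, C. Hartmann and C. Schütte. Effective dynamics along given reaction coordinates, and reaction rate theory. *Faraday Discuss.* 195, 2016.

## A Appendix

**Lemma A.1 (Comparison of spectra).** Let $\rho$ and $\rho'$ be probability measures, each on a Euclidean space or a graph. Suppose a linear map $\mathcal T$ between their test functions satisfies
$$\rho'[|\nabla\mathcal Tf|^2]\le C\rho[|\nabla f|^2],\qquad\rho[f^2]\le\rho'[(\mathcal Tf)^2]+C\rho[|\nabla f|^2].$$
Then $1/\lambda_j(\rho)\le C\big(1+1/\lambda_j(\rho')\big)$.

*Proof.* Any $j$-dimensional space contains $f\ne0$ with $\lambda_j(\rho')\rho'[(\mathcal Tf)^2]\le\rho'[|\nabla\mathcal Tf|^2]$. If $\mathcal T$ is injective on the space, this is the definition of $\lambda_j(\rho')$. Otherwise, take $f$ in the kernel. Substituting this $f$ into the two hypotheses gives the claim. ∎

**Lemma A.2 (Standard inequalities).** See [BGL14] and [PW60] for parts 1–4, and [LP17, Chapters 12–13] for part 5.

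1. A $1$-strongly log-concave law on a convex set has Poincaré constant $1$. The uniform law on a convex set of diameter $s$ has Poincaré constant $s^2/9$.
2. Multiplying a density by a function with values in $[a,b]$, and renormalizing, multiplies its Poincaré constant by at most $b/a$.
3. If $g\in H^1(\mathbb R^D)$ and $\int g^2\,dx=1$, then $\int g^2\log g^2\,dx\le\int|\nabla g|^2\,dx$.
4. Suppose $\operatorname{Ent}_\rho f^2\le2C_1\rho[|\nabla f|^2]+C_2\rho[f^2]$ for all $f$, and $\rho$ has Poincaré constant $C_3$. Then $\rho$ has LSI constant $C_1+C_3(1+C_2/2)$.
5. Let $Q$ be a lazy reversible finite chain with stationary law $p$ and conductance at least $\eta$. Its spectral gap is at least $\eta^2/2$, and
$$\Big|\frac{Q^t(v,w)}{p_w}-1\Big|\le\frac{e^{-t\eta^2/2}}{\min_vp_v}.$$

**Lemma A.3 (Mixtures; [GLR18a, KLV25]).** A mixture $\rho$ of $k$ measures with Poincaré constant $C$ satisfies $\lambda_{k+1}(\rho)\ge1/C$.

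*Proof.* Every $(k+1)$-dimensional space contains $f\ne0$ with mean zero under each component. Average the $k$ Poincaré inequalities for this $f$ with the mixture weights. ∎
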